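\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\begin{document}

\title{A short proof of time-universality for finite sets of data compressors and predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An encoder that has several compressors and little spare time can test them on the beginning of a file and apply the winner to all of it. B.~Ryabko gave three conditions under which such a method attains the best limiting rate in a finite set of compressors or predictors. We prove his theorem, under the same conditions, by one passage to the limit and the pigeonhole principle. The proof also shows that the chosen compressor has exactly the best limiting rate for all sufficiently long files.

The original statement does not mention finiteness, although its proof uses it. We show by an example that it cannot be omitted. Our argument also leads to a short proof of Ryabko's second theorem, which concerns the infinite set of Markov codes and stationary sources over a finite alphabet.
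\end{abstract}

\section{Introduction and preliminaries}

\subsection{The problem and the results}
Running every available compressor on a long file identifies the best of them, but multiplies the running time. Ryabko \cite{R18} proposed to make the comparison on a prefix, at the price of a prescribed small fraction of the compression time. He called a method time-universal if this shortcut loses nothing in the limiting number of bits per letter.

His main result \cite[Theorem 1]{R18} derives time-universality from three conditions: every compressor is tested on prefixes whose length tends to infinity, the chosen one does at least as well as each rival in the tests, and every compressor has a limiting rate. The proof in \cite{R18} assumes that the set of compressors is finite. It fixes a tolerance $\epsilon$, introduces four auxiliary lengths, places the rate of the chosen compressor within $2\epsilon$ of the optimum, and then carries this estimate over to the whole file.

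We give a proof without estimates. Instead of fixing the file length and examining the winner, we fix a compressor and examine the lengths at which it wins. If there are infinitely many of them, the selection rule says in the limit that this compressor is optimal. In a finite set, all other compressors eventually stop winning, and the theorem follows. The first of these two steps does not use finiteness, so it also serves in the proof of \cite[Theorem 2]{R18}, where the set of codes is infinite.

The problem, the selection methods and both time-universality theorems are Ryabko's. His work later appeared in \cite{R19a,R19b}. We have not consulted the full texts of those versions, and our comparison is with \cite{R18}. The reasoning in our main proof is of a classical kind: it is how one proves consistency of maximum likelihood over a finite set of parameters (see \cite{Wald} for the general theory). Earlier work related to the second theorem is discussed in Section V.

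\subsection{Over-fitting in infinite sets}
A large set may contain a compressor that does well on the tested prefix and badly afterwards. Following twice-universal coding \cite{R84} and the minimum description length principle \cite{Ris}, the method of \cite{R18} guards against this by charging each compressor for the description of its index.

Theorem 1 of \cite{R18} is written with indices $i=1,2,\ldots$ and an infimum of rates, so it could be read as saying that this charge suffices for infinite sets. That reading is false, even if all the compressors are universal codes (Claim 2). Thus the finiteness assumed in the original proof is a real restriction on the theorem.

\section{Setting and notation}
Let $x_1x_2\ldots$ be a sequence over a finite alphabet $A$, and write $x_1^n=x_1\ldots x_n$. Logarithms are binary. Let $F$ be a finite or countable set, either of compressors $\varphi_i$ or of predictors $\pi_i$, with positive weights $\omega_i$ that sum to one. A predictor assigns to a word the product of its successive conditional probabilities. To treat both cases together, put
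\[
\ell_i(n)=|\varphi_i(x_1^n)|\quad\text{or}\quad \ell_i(n)=-\log\pi_i(x_1^n),
\]
with $\ell_i(0)=0$.

We measure time as in \cite{R18}. Each member of $F$ needs time at most $v$ per letter, and auxiliary operations, such as comparing lengths, are not counted. A number $\delta>0$ is fixed.

Given $x_1^t$, a \emph{time-adaptive} method chooses an index $s(t)$ and applies that member of $F$ to $x_1^t$, in total time at most $(1+\delta)vt$. The output of a code consists of the index and the compressed word. If the index is $j$, its length is
\[
C_j(t)=\lceil-\log\omega_j\rceil+\ell_j(t).
\]
For a predictor, $C_j(t)$ is the same expression without rounding. The cost of the method is $C(t)=C_{s(t)}(t)$.

When the limits exist in $[0,\infty]$, we write
\begin{equation}\label{rates}
\lambda_i=\lim_{n\to\infty}\ell_i(n)/n,\qquad \lambda_*=\inf_i\lambda_i .
\end{equation}

\begin{definition}
A time-adaptive method is \emph{time-universal} on $x_1x_2\ldots$ if $C(t)/t\to\lambda_*$ as $t\to\infty$.
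\end{definition}

\section{A finite set and a single test}
The basic method of \cite{R18} applies to a set of $m$ members, with weights $\omega_i=1/m$.

\textbf{Step 1.} Put $r=\min\{t,\lfloor\delta t/m\rfloor\}$.

\textbf{Step 2.} Compute $\ell_1(r),\ldots,\ell_m(r)$, and let $s(t)$ be an index with the least value.

\textbf{Step 3.} Apply member $s(t)$ to $x_1^t$.

We have divided the test length of \cite{R18} by $m$, so that all the tests together take time at most $\delta vt$.

\textbf{Claim 1.} This method is time-universal on every sequence for which $\lambda_1,\ldots,\lambda_m$ exist.

The claim follows from the next theorem, whose first two conditions hold by Steps 1 and 2.

\section{The general theorem}
A general method may test different members on different prefixes. Let $\tau_i(t)$ be the length of the longest prefix on which member $i$ is run while $x_1^t$ is processed, or $0$ if it is not run. Nothing below depends on whether the final pass is counted in $\tau_{s(t)}(t)$.

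\begin{theorem}
Let $F$ be finite or countable, and let $c_i$ be fixed real numbers. Suppose that a time-adaptive method and a sequence $x_1x_2\ldots$ satisfy these conditions:

i) $\tau_i(t)\to\infty$ as $t\to\infty$, for every $i$;

ii) for all $t$ and $i$, with $r=\min\{\tau_i(t),\tau_{s(t)}(t)\}$,
\begin{equation}\label{rule}
c_{s(t)}+\ell_{s(t)}(r)\le c_i+\ell_i(r);
\end{equation}

iii) every limit $\lambda_i$ in (\ref{rates}) exists.

\noindent Then the following hold.

(a) If $s(t)=j$ for infinitely many $t$, then $\lambda_j=\lambda_*$.

(b) If $F$ is finite, or more generally if $s(t)$ takes finitely many values, then $\lambda_{s(t)}=\lambda_*$ for all large $t$, and the method is time-universal.
\end{theorem}

Ryabko's theorem is the last assertion of (b), for finite $F$ and $c_i=-\log\omega_i$. The proof occupies the first two paragraphs of Appendix 1.

\textbf{Comment 1.} The same proof works if (\ref{rule}) is replaced by the rule that $s(t)$ minimizes $(c_i+\ell_i(\tau_i(t)))/\tau_i(t)$, where the $\tau_i(t)$ are the test lengths. As we recall it, \cite{R19b} uses a rule of this form, for a finite set.

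The next claim, also proved in Appendix 1, shows that the additional assumption in (b) cannot be dropped.

\textbf{Claim 2.} Let $\psi$ be a code with bounded time per letter, and let $\delta>0$. Put $\omega_i=1/(i(i+1))$ and $c_i=-\log\omega_i$. There are compressors $\varphi_1,\varphi_2,\ldots$ and a time-adaptive method with the following property. On every sequence for which $|\psi(x_1^n)|/n$ has a finite limit $\lambda$, conditions i)--iii) hold and all $\lambda_i$ equal $\lambda$, but
\[
C(t)/t\to\lambda+1 .
\]

\textbf{Comment 2.} One may take for $\psi$ the identity map on binary words. If $\psi$ is instead a universal code, such as $\Psi^\delta$ below, then every $\varphi_i$ is universal, and the failure occurs almost surely for every stationary ergodic source.

\section{Markov codes and stationary sources}
Let $K_k$, $k=0,1,\ldots$, be the Krichevsky--Trofimov predictor of Markov order $k$ \cite{KT}, which is recalled in Appendix 2. Let $\psi_k$ be the corresponding code, with lengths $\lceil-\log K_k(x_1^n)\rceil$. In this section $\ell_k(n)$ refers to $\psi_k$ or to $K_k$, and order $k$ has weight $1/((k+1)(k+2))$. As in \cite{R18}, the time bound $v$ is assumed to be common to all orders.

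Ryabko's method $\Psi^\delta$ is the following. For the finitely many $t$ with $\delta t<4$, we simply use order $0$.

\textbf{Step 1.} Put
\[
m(t)=\lfloor\log\log(\delta t)\rfloor,\quad
n(t)=\min\Bigl\{t,\Bigl\lfloor\frac{\delta t}{m(t)+1}\Bigr\rfloor\Bigr\}.
\]

\textbf{Step 2.} Let $s(t)$ minimize $\ell_k(n(t))$ over $0\le k\le m(t)$.

\textbf{Step 3.} Apply order $s(t)$ to $x_1^t$.

The denominator in \cite{R18} is $m(t)$. We use $m(t)+1$, the number of tests, to meet the time bound. The proof of convergence needs only $n(t)\to\infty$, so it covers both choices.

\begin{theorem}
For every stationary source over the finite alphabet $A$, the method $\Psi^\delta$ is almost surely time-universal, both as a code and as a predictor:
\begin{equation}\label{stat}
\lim_{t\to\infty}C(t)/t=\inf_{k\ge0}\ \lim_{t\to\infty}\ell_k(t)/t .
\end{equation}
\end{theorem}

The proof in \cite{R18} takes from the definition of $\Psi^\delta$ that its output is no longer than the output for any fixed order. Step 2, however, compares lengths only on a prefix, so this does not follow. Our proof, in Appendix 1, treats small orders by Theorem 1(a) and large orders by the monotonicity of empirical entropy.

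D\k{e}bowski \cite[proof of Theorem 9]{Deb} uses this monotonicity in a similar way for another order estimator. The orders selected by Krichevsky--Trofimov code lengths are studied in \cite{CT,Tal}. Our lower bound is Barron's argument \cite{Bar}.

\section{Conclusion}
Under Ryabko's three conditions, a compressor or predictor with a suboptimal rate is chosen only finitely often. For a finite set this already gives time-universality. In an infinite set the choice may keep moving to new members, and their performance on the whole file needs separate control. For the Markov codes, this control comes from the nesting of the models and the slow growth of the tested orders.

\section{Appendix 1: Proofs}

\textbf{Proof of Theorem 1.}
(a) Fix $i$, and let $t\to\infty$ through the values for which $s(t)=j$. By i), $r=\min\{\tau_i(t),\tau_j(t)\}\to\infty$. Dividing (\ref{rule}) by $r$ and using iii), we get $\lambda_j\le\lambda_i$. Since $i$ is arbitrary, $\lambda_j=\lambda_*$.

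(b) A sequence with finitely many values eventually takes only those values that it takes infinitely often. Hence, by (a), $\lambda_{s(t)}=\lambda_*$ for all large $t$. For these $t$, the number $C(t)/t$ is the $t$-th term of one of finitely many sequences $C_j(t)/t$, each of which tends to $\lambda_j=\lambda_*$. So $C(t)/t\to\lambda_*$. \hfill$\square$

\medskip
\textbf{Proof of Claim 2.}
On a word of length $n$, let $\varphi_i$ output the codeword of $\psi$ followed by $p_i(n)$ zeros, where
\[
p_i(n)=
\begin{cases}
0, & n\le i,\\
n, & i<n\le i^3,\\
\lceil\sqrt n\,\rceil, & n>i^3 .
\end{cases}
\]
Since $p_i(n)\le n$, these compressors have a common time bound $v$ per letter. For fixed $i$ we have $p_i(n)/n\to0$, so iii) holds with $\lambda_i=\lambda$.

Given $t$, put $k=\lfloor\sqrt{\delta t}\rfloor$. If $1\le k\le t$, run $\varphi_1,\ldots,\varphi_k$ on $x_1^k$, and let $s(t)$ minimize $c_i+\ell_i(k)$ over $i\le k$. The tests take time at most $k^2v\le\delta vt$. For the finitely many other $t$, use $\varphi_1$ without testing.

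Condition i) holds because $k\to\infty$. Condition ii) holds for the tested indices by construction. For an untested index $i\ne s(t)$ we have $r=0$ and $i>s(t)$, so ii) holds because $c_i$ is increasing.

For large $t$, every $i<k$ satisfies
\[
c_i+p_i(k)\ge\sqrt k>\log(k(k+1))=c_k+p_k(k).
\]
Therefore $s(t)=k$. Also $k<t\le k^3$ for large $t$, so $p_k(t)=t$ and
\[
C(t)=|\psi(x_1^t)|+t+O(\log t).
\]
Thus $C(t)/t\to\lambda+1$. \hfill$\square$

\medskip
\textbf{Proof of Theorem 2.}
We use the standard facts listed in Appendix 2. The set of sequences satisfying (\ref{stat}) is measurable and does not depend on the source. By ergodic decomposition, we may therefore assume that the source $\mu$ is ergodic. By (\ref{red}) and (\ref{erg}), almost surely $\lambda_k=h_k$ for all $k$, and $\lambda_*=h$. Steps 1 and 2 give i) and ii), with all $c_i=0$.

Fix $k$. By Theorem 1(a), for large $t$ an order $j<k$ is chosen only if $\lambda_j=h$. Hence $C(t)=ht+o(t)$ for those $t$ with $s(t)<k$.

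For the other $t$ we have $k\le s(t)\le m(t)$. Since $|A|^{m(t)}\le(\log(\delta t))^{\log|A|}$, both the error term in (\ref{red}) at order $s(t)$ and the cost of the index are $o(t)$. By (\ref{mono}) and (\ref{erg}),
\[
C(t)\le H_{s(t)}(t)+o(t)\le H_k(t)+o(t)=h_kt+o(t).
\]
The two cases give $\limsup C(t)/t\le h_k$ for every $k$, and so $\limsup C(t)/t\le h$.

For the lower bound, write $C[w]$ for the cost on a word $w\in A^t$. Then
\[
\sum_{w\in A^t}2^{-C[w]}\le\sum_{j\ge0}\sum_{w\in A^t}\frac{K_j(w)}{(j+1)(j+2)}=1 .
\]
So the words with $\mu(w)\le t^{-2}2^{-C[w]}$ have total probability at most $t^{-2}$. By the Borel--Cantelli lemma, almost surely
\[
C(t)>-\log\mu(x_1^t)-2\log t
\]
for all large $t$. Now (\ref{smb}) gives $\liminf C(t)/t\ge h$. \hfill$\square$

\section{Appendix 2: Background on Markov predictors}
This material is classical and is needed only for Theorem 2. Put $d=|A|$. For $u\in A^k$ and $a\in A$, let $\nu_{u,a}$ count the occurrences of $ua$ in $x_1^n$, and let $\nu_u=\sum_a\nu_{u,a}$. The predictor $K_k$ gives probability $1/d$ to each of the first $k$ letters. For $n\ge k$,
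\[
K_k(a\mid x_1^n)=\frac{\nu_{u,a}+1/2}{\nu_u+d/2},
\]
where $u$ consists of the last $k$ letters of $x_1^n$.

The unnormalized empirical entropy of order $k$ is
\begin{align*}
H_k(n)&=\min_Q\sum_{p=k+1}^n-\log Q(x_p\mid x_{p-k}\ldots x_{p-1})\\
&=\sum_{u,a:\ \nu_{u,a}>0}\nu_{u,a}\log\frac{\nu_u}{\nu_{u,a}},
\end{align*}
where $Q$ ranges over transition probabilities of order $k$. Raising $k$ enlarges this range and removes nonnegative terms from the first sum. Hence
\begin{equation}\label{mono}
H_j(n)\le H_k(n)\qquad\text{for } j\ge k .
\end{equation}

We need only a crude form of the Krichevsky--Trofimov bound \cite{KT}: for all $k\ge0$ and $n\ge1$,
\begin{multline}\label{red}
0\le-\log K_k(x_1^n)-H_k(n)\\
\le k\log d+2d^{k+1}\log(2n).
\end{multline}
To check it, fix a context $u$ with $q=\nu_u\ge1$, and put $q_a=\nu_{u,a}$. The letters following $u$ contribute to $K_k(x_1^n)$ the factor
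\[
P=\frac{\prod_a\prod_{p=0}^{q_a-1}(p+1/2)}{\prod_{p=0}^{q-1}(p+d/2)} .
\]
This is the mean of $\prod_a\theta_a^{q_a}$ under the Dirichlet$(\frac12,\ldots,\frac12)$ distribution. It is therefore at most the maximum $M=\prod_a(q_a/q)^{q_a}$. The numerator of $P$ is at least $(2q)^{-d}\prod_a q_a!$, and the denominator is at most $q!\binom{q+d-1}{d-1}\le q!\,(2q)^d$. The multinomial theorem gives $M\le(\prod_a q_a!)/q!$. Thus $(2q)^{-2d}M\le P\le M$. Multiplying over at most $d^k$ contexts and including the first $k$ letters gives (\ref{red}).

Finally, we use three results of ergodic theory \cite{Sh}. First, every stationary source over $A$ is a mixture of stationary ergodic sources. Next, for a stationary ergodic source $\mu$, let $h_k$ be the conditional entropy of a letter given the preceding $k$ letters, and let $h=\inf_k h_k$. By the ergodic theorem, block frequencies converge to block probabilities, so
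\begin{equation}\label{erg}
H_k(n)/n\to h_k\quad\text{almost surely, for every } k .
\end{equation}
Last, the Shannon--McMillan--Breiman theorem states that
\begin{equation}\label{smb}
-\frac1n\log\mu(x_1^n)\to h\quad\text{almost surely.}
\end{equation}

\end{document}
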